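# Broadcast Subgradient Algorithms Are Exact on Every Network Only with Poisson Clocks

Claude

*Autonomous unpublished manuscript*

Asynchronous broadcast algorithms for averaging and distributed optimization are usually analyzed with Poisson clocks. We ask which other clocks would do. The agents have independent copies of one stationary point process, and links fail independently and symmetrically, so that the mean mixing matrix is doubly stochastic for every clock. We prove that the broadcast random projection algorithm converges with probability 1 to the minimizers of a weighted sum of the local costs. We then show that the weights are equal on every network if and only if the clock is Poisson. The same condition characterizes the unbiasedness of broadcast gossip. For every other clock, there are networks of bounded degree on which the weights decay exponentially, so that a bounded number of agents decides the outcome however large the network is.

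## 1. Introduction

In many sensing and learning applications, agents must minimize a sum of private costs by talking to their neighbors. Broadcast suits wireless networks because the sender needs no reply. It was analyzed for averaging in [1, 2] and for convex optimization in [3]. Zhu et al. [4] combined it with the random projections of [5], so that a receiver handles only one component of its constraint set at a time.

A single broadcast does not preserve the network average. These works rely instead on the mixing matrix being doubly stochastic in expectation, and they use the Poisson clocks of [6], under which successive senders are independent. The mean square error of broadcast gossip is then $O(1/n)$ on networks of bounded degree [7]. However, a real timer may be nearly periodic or bursty, or may enforce a pause between transmissions. If all agents use the same kind of timer independently, the mean mixing matrix is unchanged. It is therefore natural to ask whether the Poisson assumption is only a convenience.

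The available theory does not decide this question. Morral, Bianchi, and Fort [8] show that with i.i.d. matrices the costs are weighted by the Perron vector of the mean matrix, and they also treat matrices whose law depends on the current estimates. Aghajan and Touri [9] prove exact convergence for dependent matrices that are column stochastic in conditional expectation. Timers with memory need not satisfy this condition, but its failure does not imply bias. Consensus under stationary ergodic matrices is characterized in [10]. Random walks driven by renewal clocks on the *links* are studied in [11, 12]. There the steady state can be nonuniform if the walker resets the clocks, and is found to be uniform if it does not. Our clocks sit on the *agents* and are never reset.

Our contributions are the following.

- (i) We identify the limit of the algorithm of [4] for general stationary clocks, without linear regularity of the constraints.
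- (ii) We prove that the Poisson process is the only such clock for which this algorithm is exact, or broadcast gossip is unbiased, on every network. No renewal or Markov structure is assumed.
- (iii) For every other clock, we construct networks of bounded degree with exponentially unequal weights. On them the error of broadcast gossip does not vanish as $n\to\infty$.

To our knowledge, (ii) and (iii) are new even for renewal clocks. Result (ii) is in the spirit of converses to the theorem that Poisson arrivals see time averages [13, 14]. We borrow Lyapunov functions weighted by absolute probability vectors [15], expansions in factorial moment measures [16], and the idea of repeating an asymmetric cell to obtain a drift [17]. The main new step is the construction of graphs that isolate each correlation of the clock.

Section 2 gives the model and Section 3 the results. Section 4 proves convergence, Section 5 characterizes the unbiased clocks, and Section 6 amplifies the bias. Section 7 concludes.

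*Notation.* Points of $\mathbb R^d$ are in boldface. We write $\rho(\mathbf x,\mathcal X)$ for Euclidean distance, $P_{\mathcal X}$ for projection, $e_i$ for a coordinate vector, and $\mathbf 1$ for the vector of ones. Positive constants $c,C$ may change from line to line.

## 2. Algorithm Description and Assumptions

A *network* consists of $n\ge2$ agents and reception probabilities $p_{ij}=p_{ji}\in[0,1]$, with $p_{ii}=0$, such that the pairs with $p_{ij}>0$ form a connected graph. The problem is

$$\text{minimize }\sum_{i=1}^n\phi_i(\mathbf x)\quad\text{over}\quad\mathcal X=\bigcap_{i=1}^n\bigcap_{j\in\Theta_i}\mathcal X_i^j.\tag{1}$$

### 2.1. Algorithm Description

Agent $j$ broadcasts at the ticks of a point process $N_j$ on $\mathbb R$. Number all ticks by $t\in\mathbb Z$, with tick 1 the first after time 0, and let $I_t$ be the sender. Each agent $i$ belongs to the set $J_t$ of receivers with probability $p_{iI_t}$, by an independent coin. Fix $\beta\in(0,1)$ throughout, and put

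$$Q(t)=I-\beta\sum_{i\in J_t}e_i(e_i-e_{I_t})^\top,\qquad \mathbf z_i(t)=\sum_jQ_{ij}(t)\mathbf x_j(t-1).$$

The initial estimates are deterministic. Agents outside $J_t$ keep their estimates. As in [4], each $i\in J_t$ draws $\omega_i(t)\in\Theta_i$ and sets

$$\mathbf x_i(t)=P_{\mathcal X_i^{\omega_i(t)}}\Big[\mathbf z_i(t)-\frac{\nabla\phi_i(\mathbf z_i(t))+\boldsymbol\epsilon_i(t)}{\Phi_i(t)}\Big].\tag{2}$$

Here $\nabla\phi_i$ is a subgradient, $\boldsymbol\epsilon_i(t)$ is an error, and $\Phi_i(t)$ counts the receptions of $i$ at ticks $1,\dots,t$. *Broadcast gossip* is the iteration $\mathbf x_i(t)=\mathbf z_i(t)$.

### 2.2. Assumptions

**Assumption 1.** The $N_j$ are independent copies of a simple, stationary, weakly mixing point process $N$ of intensity 1, and $N(0,1]$ has finite moments of all orders.

Weak mixing means that finitely many independent copies are jointly ergodic. Every stationary renewal process with a nonlattice waiting time of mean 1 satisfies Assumption 1. Independent stationary clocks almost surely have no common tick.

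**Assumption 2.** Each $\phi_i$ is convex and $L_{\max}$-Lipschitz on $\mathbb R^d$. The sets $\mathcal X_i^j$ are closed and convex, and $\mathcal X$ is nonempty and compact.

**Assumption 3.** The $\omega_i(t)$ are independent of each other and of the communication, with laws that do not depend on $t$. For each $\mathbf x\notin\mathcal X$, some agent has $\mathbb P(\mathbf x\notin\mathcal X_i^{\omega_i(t)})>0$.

**Assumption 4.** Let $\mathcal F_t$ be generated by the clocks, receptions, and indices $\omega_i$ at all times, and by the errors up to tick $t$. Then $\mathbb E[\boldsymbol\epsilon_i(t)\mid\mathcal F_{t-1}]=0$ and $\mathbb E[\|\boldsymbol\epsilon_i(t)\|^2\mid\mathcal F_{t-1}]\le\nu^2$.

The last assumption is needed only for Theorem 8(b).

**Assumption 5.** Condition on the restriction of $N$ to $[0,\infty)$. The conditional second moment of $N[-\tau-1,-\tau)$ is at most a constant for all $\tau\ge0$. The conditional and unconditional laws of $N$ on $(-\infty,-\tau]$ differ in total variation by at most a deterministic quantity that tends to 0 as $\tau\to\infty$.

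For example, this holds for renewal clocks whose waiting time has a density with bounded support, by the total variation renewal theorem [18, Chapter VI].

## 3. Main Results

Lemma 9 below shows that the following limits exist almost surely:

$$\lim_{s\to\infty}Q(s)\cdots Q(t+1)=\mathbf 1\pi(t)^\top,\qquad w_i=\lim_{t\to\infty}\frac1{\Phi_i(t)}\sum_{1\le s\le t:\ i\in J_s}\pi_i(s).\tag{3}$$

The $w_i$ are positive constants. Put $\bar w_i=w_i/\sum_jw_j$ and $m_i=\mathbb E\pi_i(0)$. The expected limit of broadcast gossip is then $\sum_im_i\mathbf x_i(0)$.

**Theorem 6.** *Under Assumptions 1–4, let $\mathcal X_w$ be the set of minimizers of $\phi_w=\sum_iw_i\phi_i$ over $\mathcal X$. With probability 1, $\|\mathbf x_i(t)-\mathbf x_j(t)\|\to0$ and $\rho(\mathbf x_i(t),\mathcal X_w)\to0$ for all $i,j$.*

The weights depend only on the network, $\beta$, and the clock. Our main result determines when they are always equal.

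**Theorem 7.** *Under Assumption 1, the following are equivalent.*

*(a) $N$ is a Poisson process.*

*(b) On every network, $m_i=1/n$ for all $i$.*

*(c) On every network, whenever Assumptions 2–4 hold, the estimates (2) converge with probability 1 to the solution set of (1).*

Given a network $\Gamma$ with two marked agents $u,v$, let $\Gamma(L,\varepsilon)$ consist of $L$ copies of $\Gamma$, in which $v$ of copy $k$ is joined to $u$ of copy $k+1$ by a *bridge* with reception probability $\varepsilon$. Its degrees are bounded independently of $L$.

**Theorem 8.** *Let $N$ satisfy Assumption 1 and not be Poisson. There are a marked network $\Gamma$ and constants $C$ and $\theta<1$ with the following properties.*

*(a) For every $L$ and all sufficiently small $\varepsilon>0$, each agent $i$ in copy $k$ of $\Gamma(L,\varepsilon)$ satisfies*

$$m_i+\bar w_i\le C\theta^k.\tag{4}$$

*(b) Under Assumption 5, there is one $\varepsilon>0$ for which (4) holds for all $L$.*

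Theorem 8 gives a $k_0$, independent of $L$, such that the first $k_0$ copies carry more than 99% of both weights. Take $\mathcal X=[0,1]$, give the agents in these copies the cost $|x-1|$, and give all others the cost $|x|$. For $L>2k_0$, algorithm (2) converges to 1, the *worst* feasible point. Likewise, broadcast gossip started from the indicator of these copies has expected limit above $0.99$, while the true average is $k_0/L$.

## 4. Analysis of Convergence

Under the Palm measure of the superposed clocks, the sequence $(I_t,J_t,\omega(t))$ is stationary and ergodic, and its actual law is absolutely continuous with respect to this one [19, Chapter 1]. We may therefore apply the ergodic theorem to it. In particular, an event of positive probability that involves finitely many ticks recurs with positive frequency, and $\Phi_i(t)/t$ has a positive constant limit.

**Lemma 9.** *The limits (3) exist, the $w_i$ are positive constants, and $\pi(t-1)^\top=\pi(t)^\top Q(t)$. If $t\to\infty$ and $t'/t\to1+\eta$ with $\eta>0$, then*

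$$\sum_{t<s\le t':\ i\in J_s}\frac{\pi_i(s)}{\Phi_i(s)}\to w_i\log(1+\eta).\tag{5}$$

*Proof.* The first part is standard; compare [10]. Every link is used infinitely often in both directions, and $Q_{ii}(t)\ge1-\beta$. Hence, for some $\ell$ and $c$, all entries of $Q(\ell)\cdots Q(1)$ are at least $c$ with positive probability. Each recurrence of such a block shrinks the diameter of the set of rows of the product in (3) by the factor $1-c$. This gives $\pi(t)$ and its recursion.

If such a block starts at $t+1$, then $\pi_i(t)\ge c$. Since $\pi_i(t-1)\ge(1-\beta)\pi_i(t)$, all $\pi_i(t)$ are positive. The ergodic theorem now gives $w_i>0$, and summation by parts gives (5). $\square$

Let $S_t$ be step (2) with the subgradient and the error omitted, viewed as a map of $x=(\mathbf x_1,\dots,\mathbf x_n)$. Put

$$D(x)=\min_{\mathbf u\in\mathcal X}\max_i\|\mathbf x_i-\mathbf u\|.$$

The map $S_t$ is nonexpansive for the norm $\max_i\|\mathbf x_i\|$ and fixes $(\mathbf u,\dots,\mathbf u)$ for $\mathbf u\in\mathcal X$. Thus it does not increase $D$.

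**Lemma 10.** *For every $r>0$ there are $\ell$ and $\delta>0$ such that, with positive probability,*

$$D(S_\ell\cdots S_1x)\le\max\{r,D(x)-\delta\}\quad\text{for all }x.\tag{6}$$

*Proof.* By countability, it suffices to show that almost every realization satisfies (6) for some $\ell$ and rational $\delta$. Constants in this proof may depend on the realization.

Each point outside $\mathcal X$ lies in a rational ball that some $\mathcal X_i^{\omega_i(t)}$ misses with positive probability. Hence the sets used by the algorithm almost surely have intersection $\mathcal X$. Let $g(\mathbf y)$ be the largest distance from $\mathbf y$ to a set used up to tick $\ell_1$. For large $\ell_1$, every link has been used and $g$ is positive on the compact set $\{\rho(\cdot,\mathcal X)=r/2\}$. Since $g$ is convex and vanishes on $\mathcal X$,

$$\rho(\mathbf y,\mathcal X)\le r/2+Cg(\mathbf y)\quad\text{for all }\mathbf y.\tag{7}$$

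Choose $\ell$ so that $Q(\ell)\cdots Q(\ell_1+1)$ has positive entries.

Write $x^s=S_s\cdots S_1x$, and suppose that (6) fails at $x$. Then $R=D(x)>r$; let $\mathbf u$ attain this minimum. The nonnegative numbers $d_i(s)=R-\|\mathbf x_i^s-\mathbf u\|$ satisfy $d(s)\ge Q(s)d(s-1)$, and some $d_i(\ell)<\delta$. Hence $d_j(s)\le C\delta$ for all $j$ and $s\le\ell_1$. A receiver $i\in J_s$ with mixed point $\mathbf z$ satisfies

$$\|\mathbf x_i^s-\mathbf u\|^2\le R^2-\beta(1-\beta)\|\mathbf x_i^{s-1}-\mathbf x_{I_s}^{s-1}\|^2-\|\mathbf x_i^s-\mathbf z\|^2.$$

For $s\le\ell_1$, the two norms on the right are therefore at most $C\sqrt{R\delta}$. By connectivity, all $\mathbf x_i^s$ with $s\le\ell_1$ lie within $C\sqrt{R\delta}$ of $\mathbf x_1$. Each set defining $g$ contains one of these points, so (7) gives $R\le r/2+C\sqrt{R\delta}$. Thus $r<R\le4C^2\delta$, which is false for small $\delta$. $\square$

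*Proof of Theorem 6.* The state $x(t)$ differs from $S_tx(t-1)$ by at most

$$b_t=\sum_{i\in J_t}\frac{L_{\max}+\|\boldsymbol\epsilon_i(t)\|}{\Phi_i(t)}.$$

Let $t\to\infty$ and $t'/t\to1+\eta$. Assumption 4 and martingale convergence give, almost surely,

$$\sum_sb_s^2<\infty,\qquad\sum_{s\le t}b_s=O(\log t),\qquad\sum_{t<s\le t'}b_s\le C\eta+o(1),$$

with $C$ independent of $\eta$. In particular, $D(x(t))=O(\log t)$. The interval $(t,t']$ eventually contains at least $ct$ disjoint blocks with property (6), so

$$D(x(t'))\le\max\{r,D(x(t))-c\delta t\}+C\eta+o(1).$$

As $r$ and $\eta$ are arbitrary, $D(x(t))\to0$. This proves consensus and boundedness. If $\mathbf u(t)$ attains $D(x(t))$, then all $\mathbf x_i(s)$ and $\mathbf z_i(s)$ with $t<s\le t'$ lie within $C\eta+o(1)$ of $\mathbf u(t)$.

Let $\mathbf x^*=P_{\mathcal X_w}\mathbf u(t)$ and $V(s)=\sum_i\pi_i(s)\|\mathbf x_i(s)-\mathbf x^*\|^2$. Convexity and the recursion for $\pi$ give

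$$V(s)\le V(s-1)-2\sum_{i\in J_s}\frac{\pi_i(s)}{\Phi_i(s)}\Big[\phi_i(\mathbf z_i(s))-\phi_i(\mathbf x^*)+\boldsymbol\epsilon_i(s)^\top(\mathbf z_i(s)-\mathbf x^*)\Big]+b_s^2.$$

The coefficients are $\mathcal F_0$-measurable and $O(1/s)$. Hence the correspondingly weighted series of $\boldsymbol\epsilon_i(s)$ and of $\boldsymbol\epsilon_i(s)^\top\mathbf z_i(s)$ converge almost surely. Summing over $(t,t']$ and using (5), we find that $R(t)=\rho^2(\mathbf u(t),\mathcal X_w)$ satisfies

$$R(t')\le R(t)-2\log(1+\eta)\big[\phi_w(\mathbf u(t))-\min_{\mathcal X}\phi_w\big]+C\eta^2+o(1).$$

Fix $r>0$. By compactness, the bracket is bounded away from zero when $R(t)\ge r$. For small $\eta$ and large $t$, the value $R$ thus falls by a fixed amount if $R(t)\ge r$, and otherwise rises by at most $r$. So $\limsup R(t_k)\le2r$ along $t_{k+1}=\lceil(1+\eta)t_k\rceil$. Intermediate iterates are within $C\eta+o(1)$ of $\mathbf u(t_k)$. Letting $\eta\to0$ and then $r\to0$ completes the proof. $\square$

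## 5. Analysis of the Clock Correlations

For Poisson clocks, the pairs $(I_t,J_t)$ are i.i.d. and $\mathbb EQ(1)$ is symmetric and irreducible. Thus $m^\top=m^\top\mathbb EQ(1)$ gives $m_i=1/n$. Since $\pi(t)$ is independent of $J_t$, also $w_i=1/n$. Hence (a) implies (b) and (c) in Theorem 7. This section proves that (b) implies (a).

From now on we reverse time and call the reversed time $\tau$. Reversal preserves Assumption 1 and the Poisson property. Let $\mu(\tau)$ be the conditional mean of $\pi(t)$ given the clocks, where $-\tau$ lies between ticks $t$ and $t+1$. This is a stationary probability vector that depends only on the reversed clocks up to $\tau$, and $m=\mathbb E\mu(0)$. Put $q_{ij}=\beta p_{ij}$. Given the clocks, $J_t$ is independent of $\pi(t)$. So at a tick of $j$,

$$\mu(\tau)=(I+K_j)\mu(\tau-),\qquad K_j=\sum_iq_{ij}(e_j-e_i)e_i^\top.\tag{8}$$

### 5.1. Open Networks and Routes

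Take a finite graph $H$ with edge parameters $q_{ij}\in[0,\beta]$ and vertex rates $a_i>0$, and let $A=\operatorname{diag}(a_i)$. Consider a vector $y$ that obeys $y'=-Ay$ between ticks and is replaced by $(I+K_j)y+a_je_j$ at a tick of $j$. Let $\Psi(\tau)$ be the propagator over $(\tau,0]$ without the inputs $a_je_j$. It is nonnegative, with $\ell^1$ norm at most $e^{-|\tau|\min a_i}$. The stationary solution is

$$y(0)=\sum_j\ \sum_{\tau\in N_j,\ \tau\le0}a_j\Psi(\tau)e_j.\tag{9}$$

**Lemma 11.** *If (b) holds, then $\mathbb Ey_i(0)=1$ for all $H$, $q$, $a$, and $i$.*

*Proof.* Add $M$ extra agents, each joined to every $i\in H$ with parameter $a_i/M$. For large $M$ this is a network. Let $y^M$ be $M$ times the restriction of its vector $\mu$ to $H$. By (b), $\mathbb Ey_i^M(0)\to1$.

A tick of an extra agent multiplies $y_i^M$ by $1-a_i/M$. A tick of $j\in H$ applies $I+K_j$ and adds $a_jUe_j$, where $U$ is the mass of $\mu$ on the extra agents. Fix $T$. By (b), $\mathbb EU(-T)\to1$, and only ticks in $H$ lower $U$, each by $O(1/M)$. So $U\to1$ in probability, uniformly on $[-T,0]$. By the law of large numbers, the combined effect of the extra ticks in an interval of length $\sigma$ between ticks of $H$ tends to $e^{-A\sigma}$.

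Thus the part of $y^M(0)$ injected during $[-T,0]$ converges in probability to the corresponding part of (9). Fatou's lemma and $T\to\infty$ give $\mathbb Ey_i(0)\le1$. On the other hand, $\mathbf 1^\top K_j=0$ and $\mathbf 1^\top y$ is stationary, so $\sum_ia_i\mathbb Ey_i(0)=\sum_ia_i$. All the inequalities are therefore equalities. $\square$

A *route* to a vertex $v$ is defined as follows. A token starts at some vertex of $H$. At each step it selects an unused edge at its current vertex, and either *moves* across it or *stays* where it is. After all $r$ edges of $H$ have been used, it must be at $v$.

The route *calls* its starting vertex $j_0$. At step $l$ it calls the far end $j_l$ of the selected edge, whether it moves or stays. Let $i_l$ be its position before step $l$. The *value* of the route is

$$(-1)^{\#\text{stays}}\,a_{j_0}\,\mathbb E\sum\prod_{l=1}^re^{-a_{i_l}(\tau_l-\tau_{l-1})},\tag{10}$$

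where the sum is over $\tau_0<\dots<\tau_r$ with $\tau_l\in N_{j_l}$ and $\tau_r\in(0,1]$. By stationarity, the last restriction may be placed on any other $\tau_l$ instead.

**Lemma 12.** *If (b) holds, the values of the routes to $v$ sum to zero, for all rates $a$.*

*Proof.* We have the identity

$$\Psi(\tau_0)=e^{A\tau_0}+\sum_j\ \sum_{\tau_1\in N_j\cap(\tau_0,0]}\Psi(\tau_1)K_je^{-A(\tau_1-\tau_0)}.$$

Substitute it $r+1$ times into (9). This writes $y(0)$ as a polynomial in $q$ of degree at most $r$, plus a remainder of norm at most

$$C(\max q_{ij})^{r+1}\sum_{\tau_0<\dots<\tau_{r+1}\le0}e^{-|\tau_0|\min a_i},$$

where the sum is over ticks in $H$. This sum and the coefficients of the polynomial are integrable by Assumption 1. By Lemma 11, the product of all $r$ edge parameters has coefficient zero in the expansion of $\mathbb Ey_v(0)$.

Now $K_je^{-A\sigma}e_i=q_{ij}e^{-a_i\sigma}(e_j-e_i)$, and the two terms are a move and a stay. The interval from $\tau_r$ to 0 contributes $1/a_v$. So the coefficient is $1/a_v$ times the sum of the values (10). $\square$

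### 5.2. Recovering the Correlations

For $k\ge2$ and $B\subset(0,\infty)^{k-1}$, let $\Lambda_k(B)$ be the expected number of tuples $\tau_1<\dots<\tau_k$ of ticks of $N$ with $\tau_1\in(0,1]$ and vector of successive gaps in $B$. Put $\Lambda_1=1$. These measures have polynomial growth, and for a Poisson clock they are Lebesgue measure. We will use the implication

$$\partial_1\Lambda_k=0\quad\Longrightarrow\quad\Lambda_k=\mathrm{Leb}\otimes\Lambda_{k-1},\tag{11}$$

with derivatives taken in distributions on the open orthant. Indeed, the hypothesis gives $\Lambda_k=\mathrm{Leb}\otimes\kappa$, with $\kappa(B)=T^{-1}\Lambda_k((0,T]\times B)$ for bounded $B$. Count the tuples with $\tau_2\in(0,1]$ instead. The $L^2$ ergodic theorem gives $N[\tau_2-T,\tau_2)/T\to1$, so $\kappa=\Lambda_{k-1}$.

If $F$ is the Laplace transform of a decaying exponential polynomial $f$ on the open orthant, write $\langle\Lambda,F\rangle=\int f\,d\Lambda$. Put $R_i(z)=1/(z+a_i)$. In (10), the tick of a vertex that is called only once can be integrated against Lebesgue measure. Doing so convolves exponentials. Hence each gap between the remaining calls receives, in its own transform variable, the product of the $R_{i_l}$ over the steps in that gap.

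**Lemma 13.** *Let $\Lambda$ be a signed measure on $(0,\infty)^k$ whose variation has polynomial growth. Let $\Pi$ be a polynomial and $B(z)=\prod_l(z_l+1)^{d_l}$, where $d_l\ge\deg_{z_l}\Pi$. If*

$$\Big\langle\Lambda,\frac{\Pi(z)}{B(z)\prod_l(z_l+b_l)}\Big\rangle=0\quad\text{for all }b\in(0,\infty)^k,$$

*then $\Pi(-\partial)\Lambda=0$.*

*Proof.* By partial fractions, $\Pi/B$ is the Laplace transform of a signed measure $g$ on $[0,\infty)^k$ with exponential tails. For $\psi$ vanishing off the open orthant, the formula $\int\psi\,d\Lambda'=\int g*\psi\,d\Lambda$ defines a signed measure $\Lambda'$. Its Laplace transform converges absolutely and vanishes for $b>0$, so $\Lambda'=0$. For a test function $\zeta$, take $\psi=B(\partial)\zeta$. Then $g*\psi=\Pi(\partial)\zeta$, and the claim follows. $\square$

**Lemma 14.** *If (b) holds, then $\Lambda_2$ is Lebesgue measure.*

*Proof.* Let $H$ be the union of the three paths

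$$g-1-2-h,\qquad g-1'-2'-h,\qquad g-3-4-v-h,$$

with $a_{1'}=a_1$ and $a_{2'}=a_2$. We list the routes to $v$. The moves form a trail, that is, a walk with no repeated edge, and this trail touches every edge. It therefore meets each of $\{1,2\}$, $\{1',2'\}$, and $\{3,4\}$.

Suppose that the trail starts at $3$, $4$, or $v$. It must then leave the third path at $g$ or $h$ and traverse both other paths. This returns it to the same vertex with no edge left, so it cannot end at $v$. Hence the trail starts elsewhere and ends with $g,3,4,v$. Before that it runs around the cycle formed by the first two paths, passing through $h$. The two directions contribute equally, so we consider the one containing $2,h,2',1',g$. There are four possible beginnings:

1. Start at $g$ and traverse the whole cycle.
2. Start at 1 with a stay on $\{1,g\}$.
3. Start at 1, and stay on $\{g,1\}$ upon reaching $g$.
4. Start at 2 with a stay on $\{2,1\}$, and stay on $\{g,1\}$ upon reaching $g$.

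The edge $\{v,h\}$ is used by a stay, either at $v$ at the end or at $h$ in passing.

In each of these eight routes, exactly two vertices are called twice, and the others once. The first is $g$ or 1, the second is $h$ or $v$, and their calls alternate. So the three gaps $\sigma_1,\sigma_2,\sigma_3$ between these four calls always have the same measure. In the coordinates $\xi=\sigma_1+\sigma_2$, $\xi'=\sigma_2+\sigma_3$, and $\varsigma=\sigma_2$, it is

$$\Lambda=\Lambda_2(d\xi)\,\Lambda_2(d\xi')\,d\varsigma,\qquad0<\varsigma<\min(\xi,\xi').\tag{12}$$

Put $P=R_1R_2$ and $S=R_gR_3R_4$. The routes with the stay at $v$ have the following transforms. In cases 2 and 4, the step before the first repeated call contributes $a_{j_0}R_{j_0}(0)=1$.

| Case | Sign | Factor in $z_1$ | Factor in $z_2$ | Factor in $z_3$ |
|---|---|---|---|---|
| 1 | $-$ | $a_gR_gP$ | $R_hP$ | $SR_v$ |
| 2 | $+$ | $P$ | $R_hP$ | $SR_v$ |
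| 3 | $+$ | $a_1P$ | $R_hPR_g$ | $SR_v$ |
| 4 | $-$ | $R_2$ | $R_hPR_g$ | $SR_v$ |

Placing the stay at $h$ instead replaces $R_v(z_3)$ by $R_h(z_1)$. Since $1-a_iR_i(z)=zR_i(z)$, the eight transforms sum to

$$z_1\big[R_g(z_1)-R_g(z_2)\big]P(z_1)P(z_2)R_h(z_2)S(z_3)\big[R_v(z_3)+R_h(z_1)\big].\tag{13}$$

By Lemma 12, the pairing of (13) with $\Lambda$ is zero. The part containing $R_v(z_3)$ tends to 0 as $a_v\to\infty$, while the other part does not depend on $a_v$. Hence both parts vanish. Set $a_g=a_2=a_3=a_4=1$, and define

$$F(b)=\Big\langle\Lambda,\frac{z_1(z_2-z_1)}{(z_1+1)^2(z_2+1)^2(z_3+1)^3\prod_{l=1}^3(z_l+b_l)}\Big\rangle.$$

Because $(a_h-a_1)R_1R_h=R_1-R_h$, the vanishing of the first part gives

$$F(a_1,a_1,a_v)=F(a_1,a_h,a_v).$$

The right side tends to 0 as $a_h\to\infty$. So the left side is zero, and therefore $F\equiv0$.

Lemma 13 now gives $\partial_1(\partial_2-\partial_1)\Lambda=0$. In the coordinates of (12), this operator is $\partial_\xi(\partial_{\xi'}+\partial_\varsigma)$. Hence $\partial\Lambda_2\otimes\partial\Lambda_2=0$ on $(0,\infty)^2$, so $\partial\Lambda_2=0$. Apply (11). $\square$

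**Lemma 15.** *If (b) holds, then every $\Lambda_k$ is Lebesgue measure, and $N$ is Poisson.*

*Proof.* Let $k\ge3$ and assume the claim for all lower orders. Let $H$ consist of the path

$$v_1-c_1-v_2-\dots-c_{k-1}-v_k$$

and a vertex $u$ joined to $v_1,\dots,v_k$. Consider the routes to $v_k$. By Lemma 12, their values sum to zero both for $N$ and for the Poisson clock. By induction, a route that calls each vertex fewer than $k$ times has the same value for both clocks. It remains to find the other routes.

A vertex $j$ is called at most $\deg j$ times. Indeed, every call after the start uses a different edge at $j$, and a start at $j$ uses up one such edge without a further call. If $j\ne v_k$ is called exactly $\deg j$ times, the token is never at $j$ after its first step, and it visits every neighbor of $j$. It thus follows a trail in $H-j$ that visits all these neighbors and ends at $v_k$.

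Apart from $u$, the only vertex of degree at least $k$ is $v_2$ when $k=3$. In that case $H-v_2$ is the path $c_1,v_1,u,v_3,c_2$. A trail visiting both of its ends cannot end at $v_3$, so this case does not occur.

For $j=u$, the trail is the whole path from $v_1$ to $v_k$. There are exactly two such routes. One starts at $v_1$ and stays once at each $v_l$. The other starts at $u$, moves to $v_1$, and stays at $v_2,\dots,v_k$. Both call each vertex other than $u$ once. Their total value is $\langle\Lambda_k,F\rangle$, where

$$F=(-1)^kz_1R_u(z_1)\prod_{l=1}^{k-1}R_{v_l}(z_l)R_{c_l}(z_l)R_{v_{l+1}}(z_l).$$

Therefore $\langle\Lambda_k-\mathrm{Leb},F\rangle=0$. Let the $a_{c_l}$ vary and set all other rates to 1. Lemma 13 gives $\partial_1\Lambda_k=0$, and (11) completes the induction.

The counts of $N$ in disjoint bounded intervals thus have the joint factorial moments of independent Poisson variables. These moments determine the law. $\square$

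## 6. Analysis of the Bias

We keep the reversed time and define

$$m_i^j=\mathbb E\sum_{\tau\in N_j\cap(0,1]}\mu_i(\tau-).$$

By (3) and the ergodic theorem,

$$w_i=\frac{\sum_jp_{ij}m_i^j}{\sum_jp_{ij}}.\tag{14}$$

By (8), $q_{ij}m_i^j$ is the mean flow of mass from $i$ to $j$. If removing $\{i,j\}$ disconnects the network, stationarity forces $m_i^j=m_j^i$.

*Proof of Theorem 8.* By Lemma 15, some network $\Gamma$ has agents $u,v$ with $m_u^\Gamma>m_v^\Gamma>0$. Write $(k,i)$ for agent $i$ of copy $k$.

(a) Let $M_k(\tau)$ be the mass of $\mu$ on copy $k$, and let $\mu^k$ be the stationary vector of that copy in isolation. Let $\delta(\tau)\le2$ be the $\ell^1$ diameter of the columns of the product of the matrices (8) of the isolated copy over $(0,\tau]$. It is nonincreasing, and $\mathbb E\delta(\tau)\to0$ by Lemma 9, stationarity, and Jensen's inequality. Removing the bridges changes each step (8) by at most $2\varepsilon$ in norm. Hence, if $Z_T$ counts all ticks in $(0,T]$,

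$$|\mu_{(k,i)}(\tau)-M_k(0)\mu_i^k(\tau)|\le\delta(\tau)+2\varepsilon Z_T\qquad(0<\tau\le T).$$

Sum the left limits over the ticks of an agent $j$, divide by $T$, and take expectations. The corresponding average of $\mu_i^k$ converges in $L^1$ to its mean and does not depend on $\varepsilon$, while $0\le M_k(0)\le1$. Letting $\varepsilon\to0$ and then $T\to\infty$ gives

$$m_{(k,i)}^j=\mathbb EM_k(0)\cdot\mathbb E\sum_{\tau\in N_j\cap(0,1]}\mu_i^k(\tau-)+o(1).\tag{15}$$

Integrating over time instead gives $m_{(k,i)}=m_i^\Gamma\,\mathbb EM_k(0)+o(1)$.

If $j$ is outside copy $k$, the last expectation in (15) equals $m_i^\Gamma$ by independence. Balance of the flows across a bridge therefore gives

$$m_v^\Gamma\,\mathbb EM_k(0)=m_u^\Gamma\,\mathbb EM_{k+1}(0)+o(1).$$

With $\vartheta=m_v^\Gamma/m_u^\Gamma$, it follows that $\mathbb EM_k(0)\to\vartheta^{k-1}(1-\vartheta)/(1-\vartheta^L)$. By (14) and (15), $m_{(k,i)}$ and $\bar w_{(k,i)}$ tend to this number times $m_i^\Gamma$ and $\bar w_i^\Gamma$, respectively. This proves (a) for any $\theta\in[\vartheta,1)$.

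(b) Let $W$ be a walker that starts with law $\mu(0)$ and, at a tick of $j$, jumps from $i$ to $j$ with probability $q_{ij}$. Given the clocks, $W(\tau)$ has law $\mu(\tau)$. Let $\kappa(\tau)$ be the index of its copy. Condition on the field $\mathcal G$ generated by $W(0)$ and the clocks up to time 0. The clocks after time 0 remain independent, and Assumption 5 applies to each of them. All estimates below are uniform in this conditioning and in $L$.

Suppose that $\kappa(0)=k\ge2$. Let $W'$ follow the same coins but ignore the bridges. Let $A_-$ count the ticks of $(k-1,v)$ in $(0,T]$ at which $W'$ is at $(k,u)$. Let $A_+$ count the ticks of $(k+1,u)$ at which $W'$ is at $(k,v)$, with $A_+=0$ if $k=L$. Then

$$\mathbb E[A_-\mid\mathcal G]=m_u^\Gamma T+o(T),\qquad\mathbb E[A_+\mid\mathcal G]\le m_v^\Gamma T+o(T).\tag{16}$$

To see this, estimate the contribution of $(\tau,\tau+1]$ by restarting $W'$ from a fixed agent at time $\tau-h$. Given the clocks, the error is at most the number of relevant ticks times the column diameter over $(\tau-h,\tau]$. Both the approximation and this error bound depend on a fixed number of clocks on $(\tau-h,\tau+1]$, and both have bounded conditional second moments. By Assumption 5, their conditional means tend to their stationary means as $\tau\to\infty$. As $h\to\infty$, these tend to $m_u^\Gamma$ (or $m_v^\Gamma$) and 0. This proves (16).

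Each tick at an end of a bridge carries a coin with success probability $\beta\varepsilon$. Two crossings require two successes among the ticks of at most six agents, which has probability at most $C_T\varepsilon^2$. Rising by $r$ copies requires a success at each of $r$ different agents, which has probability at most $(CT\varepsilon)^r$. Fix $1<\lambda<1/\vartheta$. When $\lambda CT\varepsilon\le1/2$, these bounds and (16) give

$$\mathbb E[\lambda^{\kappa(T)-k}\mid\mathcal G]\le1+\beta\varepsilon T(\lambda-1)\big(m_v^\Gamma-m_u^\Gamma/\lambda+o(1)\big)+C_T\varepsilon^2,$$

where $o(1)$ refers to $T\to\infty$. Choose $T$ large and then $\varepsilon$ small, so that the right side is at most $1-c$. If $\kappa(0)=1$, then $\mathbb E[\lambda^{\kappa(T)}\mid\mathcal G]\le2\lambda$. Since $\kappa(T)$ and $\kappa(0)$ have the same law, $\mathbb E\lambda^{\kappa(0)}\le2\lambda/c$ for every $L$.

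The walker therefore visits copy $k$ during $[0,T]$ with probability at most $C\lambda^{-k}$. By Cauchy–Schwarz and (14), each agent $i$ of that copy has $m_i,w_i\le C\lambda^{-k/2}$.

It remains to normalize. By Assumption 5, a chosen neighbor of $W(0)$ in its copy ticks within a fixed time with conditional probability at least $1/2$. So the mean jump rate $\sum_{i,j}q_{ij}m_i^j$ is bounded below independently of $L$. The degrees are bounded, so (14) gives $\sum_iw_i\ge c$. Thus (4) holds with $\theta=\lambda^{-1/2}$. $\square$

*Proof of Theorem 7.* Section 5 shows that (a) and (b) are equivalent and imply (c). If $N$ is not Poisson, Theorem 6 and the costs given after Theorem 8 show that (c) fails. $\square$

Bias can also occur without link failures, as the following example shows.

**Example 16.** Take the path $1-2-3-4$ with perfect links and $\beta=1/2$. Let the waiting times be independent and uniform on $[1-\eta,1+\eta]$. As $\eta\to0$, the order of the ticks in a bounded interval is periodic with probability tending to 1, and the six cyclic orders are equally likely. Every agent ticks in each interval of length 2, so the dependence of $\mu$ on distant ticks decays geometrically, uniformly in $\eta$. Hence the flows $f_{ij}=q_{ij}m_i^j$ converge to their averages over the periodic solutions of (8) listed below.

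| Cyclic order in reversed time | $\mu$ after the tick of 2 | $(f_{12},f_{23},f_{34})$ |
|---|---|---|
| 2134 | $(2,4,1,4)/11$ | $(2,1,2)/11$ |
| 2431 | $(1,4,2,1)/8$ | $(1,2,1)/8$ |
| 2143, 2413 | $(4,8,2,1)/15$ | $(4,2,1)/15$ |
| 2314, 2341 | $(1,4,2,8)/15$ | $(1,2,4)/15$ |

By (14), $w_1/w_2=2f_{12}/(f_{12}+f_{23})\to2570/2439$. With slightly jittered periodic timers, the end agents thus receive about 5% more weight than the middle agents.

## 7. Conclusion

The Poisson assumption is necessary for the broadcast algorithms studied here to be exact on all networks. Independent identical timers, symmetric links, and a doubly stochastic mean matrix do not replace it. Under any other clock satisfying Assumption 1, the agents still agree, but on some networks of bounded degree a fixed number of them determines the answer.

Our proof uses unequal reception probabilities and gives no explicit value of $\theta$. We do not know whether every non-Poisson clock is biased on some network with perfect links.
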